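# A Line Search by Function Values for Which the Whole Restricted Broyden Family Converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potra and Shi gave a line search with few gradient evaluations for which the Broyden methods with parameter $\phi\in[0,1)$ converge on uniformly convex functions. We give a line search that uses only function values at its trial points and covers all parameters $\phi_k\ge0$ chosen before the search, including the DFP method. On uniformly convex functions with Lipschitz gradient, we prove an explicit global linear rate, whose starting index depends only logarithmically on the initial matrix. If $\phi_k\in[0,1]$ and the Hessian is Lipschitz at the solution, then the unit step is eventually accepted and convergence is superlinear. We also show that DFP with Wolfe steps converges on uniformly convex functions with Lipschitz gradient whenever the absolute error of the steplength tends to zero. It can fail when this error is merely bounded, even if the relative error tends to zero.

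**Key Words.** Unconstrained optimization, line search algorithms, Broyden family, DFP method, global convergence.

## 1. Introduction

We consider the problem
$$\min f(x),\qquad x\in R^n, \tag{1}$$
where $f$ is continuously differentiable and bounded below. Write $g=\nabla f$, $g_k=g(x_k)$, and $f_k=f(x_k)$. The methods studied here have the following form.

**Algorithm A.**

Step 1. Take $x_1\in R^n$.

Step 2. For $k=1,2,\dots$, repeat Steps 2a and 2b as long as $g_k\ne0$.

Step 2a. Select $d_k$ with $g_k^Td_k<0$.

Step 2b. Select $\alpha_k>0$, and put $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$.

Only infinite sequences need to be analyzed. Let $\theta_k$ be the angle between $d_k$ and $-g_k$, let $h(\alpha)=f(x_k+\alpha d_k)$, and let $p=-h'(0)$. Given $\rho\in(0,1/2)$ and $\sigma\in(\rho,1)$, the Wolfe rules are
$$h(\alpha)\le h(0)-\rho p\alpha, \tag{2}$$
$$h'(\alpha)\ge-\sigma p. \tag{3}$$
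The strong Wolfe rules require $|h'(\alpha)|\le\sigma p$ in place of (3).

A *Broyden method* starts from a symmetric positive-definite $B_1$, takes $d_k=-B_k^{-1}g_k$, and uses the update
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}+\phi_k(s_k^TB_ks_k)v_kv_k^T, \tag{4}$$
where $y_k=g_{k+1}-g_k$ and $v_k=y_k/y_k^Ts_k-B_ks_k/s_k^TB_ks_k$. We always assume $\phi_k\ge0$. The choices $\phi_k=0$ and $\phi_k=1$ give BFGS and DFP, and $\phi_k\in[0,1]$ gives the restricted family.

Potra and Shi (Ref. 1) replaced (3) by tests on divided differences, so that their search needs at most one extra gradient. They showed that it has the usual convergence properties for general descent methods. Their Theorem 3.3 states that, with this search, the Broyden methods with $\phi\in[0,1)$ converge on uniformly convex $C^2$ functions. That theorem rests on the work of Byrd, Nocedal, and Yuan (Ref. 2). It gives no rate, and it excludes DFP.

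With exact searches, DFP converges on uniformly convex functions (Powell, Ref. 3), and the iterates do not depend on $\phi_k$ (Dixon, Ref. 4). For inexact searches, Lenard (Ref. 5) gave sufficient conditions on the error of the search. Yuan (Ref. 6) proved convergence if the gradient norms eventually decrease or if the steps are summable, and Pu (Ref. 7) treated revised directions. Recently, Liu *et al.* (Ref. 8) showed that DFP can fail on uniformly convex functions under the strong Wolfe rules, for every choice of $\rho$ and $\sigma$. They proved convergence for $n=2$ when the Hessian is locally Lipschitz.

Explicit global rates are known in terms of the condition number $\kappa=L/\mu$, where $L$ and $\mu$ bound the curvature. Jin, Jiang, and Mokhtari obtained the factor $1-c\kappa^{-3/2}$ for exact searches (Ref. 9) and the factor $1-c\kappa^{-1}$ for BFGS with Wolfe steps (Ref. 10). Rodomanov (Ref. 11) analyzed BFGS with several other rules. These estimates use the potential of Byrd and Nocedal (Ref. 12). They take effect after about $\operatorname{tr}(B_1/L)-\log\det(B_1/L)-n$ iterations, a number that is linear in the large eigenvalues of $B_1$. We know of no explicit global rate for DFP with an inexact search.

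Our analysis is based on the quantities
$$r_k=g_{k+1}^Ts_k/g_k^Ts_k,\qquad \delta_k=\phi_k\alpha_kr_k.$$
On uniformly convex functions, $r_k$ measures the relative error of the steplength and $\alpha_kr_k$ measures its absolute error. The Wolfe rules bound $r_k$, whereas the update (4) is sensitive to $\delta_k$. We therefore put
$$b=\frac{2\sigma\phi_k}{(1-\sigma)\cos\theta_k},\qquad \varepsilon(\alpha)=\frac{\sigma}{1+b\alpha},\qquad E(\alpha)=\rho\int_0^\alpha\frac{dt}{1+bt},$$
and propose the rules
$$h(\alpha)\le h(0)-pE(\alpha), \tag{5}$$
$$|h'(\alpha)|\le\varepsilon(\alpha)p. \tag{6}$$
For $\phi_k=0$, these are the strong Wolfe rules. For $\phi_k>0$, they are the strong Wolfe rules in the variable $b^{-1}\log(1+b\alpha)$. They involve no constants of the problem, and (6) implies
$$|\delta_k|\le\tfrac12(1-\sigma)\cos\theta_k. \tag{7}$$

Section 2 enforces (5) and (6) on convex functions by function values alone. The main result, Theorem 3.2, then gives every Broyden method with $\phi_k\ge0$ a rate of the order known for exact searches, on uniformly convex functions with Lipschitz gradient and in every dimension. Its starting index is logarithmic in $B_1$, which appears to be new even for BFGS with Wolfe steps. The same theorem shows that Wolfe steps with $\delta_k\to0$ suffice. Section 4 shows that Wolfe steps with $r_k\to0$ and bounded $\delta_k$ do not. All results assume exact arithmetic, and no numerical experiments are reported.

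## 2. Algorithm and Basic Properties

The search takes $\rho$, $\sigma$, and $\phi_k$ as inputs. For directions that do not come from (4), one may set $\phi_k=0$. Define $\tilde h=h+pE$. For $0<\zeta\le c$, let $T(c,\zeta)$ denote the test
$$h(c+\zeta)\le h(0),\qquad \max\{h(c-\zeta),h(c+\zeta)\}\le h(c)+\varepsilon(c)p\zeta.$$
As in Ref. 1, slopes are replaced by divided differences. The bracketing below is of the classical kind; see also Ref. 13.

**Algorithm B.**

Step 1. If $\alpha=1$ satisfies (2) and $T(1,\varepsilon(1))$ holds, return $\alpha_k=1$.

Step 2. Find a bracket.

Step 2a. Let $c$ be the largest of $1,1/2,1/4,\dots$ that satisfies (2).

Step 2b. While $\tilde h(2c)<\tilde h(c)$, double $c$. Then set $\zeta=c$.

Step 3. While $T(c,\zeta)$ fails, halve $\zeta$, and then replace $c$ by a point of $\{c-\zeta,c,c+\zeta\}$ at which $\tilde h$ is least. When the test holds, return $\alpha_k=c$.

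No gradient is evaluated, so Algorithm A uses one gradient per iteration for every $\sigma$. Let $\bar\alpha$ be the least positive solution of $h'(\alpha)=-\sigma p$. It exists because $f$ is bounded below.

**Lemma 2.1.** Algorithm B terminates, and $\alpha_k$ satisfies (5) and $\alpha_k\ge\bar\alpha$. Moreover,
$$h(0)-h(c)\ge\rho p\bar\alpha/2 \tag{8}$$
holds for $c=\alpha_k$ and for every center $c$ in Step 3.

**Proof.** On $[0,\bar\alpha]$, rule (2) holds and $\tilde h$ strictly decreases, because $E'\le\rho<\sigma$. Step 2a is therefore finite. Step 2b is finite because $E(\alpha)\to\infty$.

During Step 2, $c$ takes a value $c_0\ge\bar\alpha/2$ that satisfies (2). Indeed, if Step 2a gives $c<1$, then $2c$ violates (2), so $2c>\bar\alpha$. If it gives $c=1<\bar\alpha/2$, then the doubling reaches $(\bar\alpha/2,\bar\alpha]$.

In Step 3, induction shows that the intervals $[c-\zeta,c+\zeta]$ are nested and that
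$$\tilde h(c)\le\tilde h(c\pm\zeta),\qquad \tilde h(c)\le\tilde h(c_0)\le h(0).$$
Hence (5) holds at $c$, and $2c\ge c+\zeta>\bar\alpha$. Both $E(t)$ and $\rho t-E(t)$ are nondecreasing, so
$$h(0)-h(c)\ge p[\rho c_0-E(c_0)+E(c)]\ge\rho p\bar\alpha/2.$$

Each interval contains a zero of $\tilde h'$. If Step 3 did not stop, the intervals would shrink to a point $c_*$ with $h(c_*)<h(0)$ and $|h'(c_*)|=(\rho/\sigma)\varepsilon(c_*)p<\varepsilon(c_*)p$. By continuity of $h'$, the test would then hold for small $\zeta$, a contradiction.

Finally, $T(\alpha_k,\zeta)$ and the mean-value theorem give a point of $(\alpha_k-\zeta,\alpha_k)$ at which $h'\ge-\sigma p$. Thus $\alpha_k\ge\bar\alpha$. This also gives (8) for a step accepted in Step 1, where (5) follows from (2). □

Let $D=\{x:f(x)\le f_1\}$. Our main assumption is the following.

**Assumption U.** The set $D$ is convex, and there are $L\ge\mu>0$ such that, for all $x,z\in D$,
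$$\mu\|z-x\|^2\le(g(z)-g(x))^T(z-x),\qquad \|g(z)-g(x)\|^2\le L(g(z)-g(x))^T(z-x). \tag{9}$$

This follows from the hypothesis of Ref. 1, Theorem 3.3, namely $\mu I\preceq\nabla^2f\preceq LI$ on the convex set $D$. It also holds for every $\mu$-strongly convex function with $L$-Lipschitz gradient. Under Assumption U, $D$ is compact and contains a unique minimizer $x_*$, with value $f_*$. Also, $g$ is $L$-Lipschitz on $D$, and
$$2\mu(f(x)-f_*)\le\|g(x)\|^2\le2L(f(x)-f_*),\qquad x\in D. \tag{10}$$
The usual proof of the upper bound applies, since the segment from $x$ to $x-g(x)/L$ stays in $D$.

We write $\kappa=L/\mu$ and
$$\Delta_k=f_k-f_{k+1},\qquad m_k=-g_k^Ts_k,\qquad \tau_k=1-r_k,\qquad j_k=y_k^Ts_k=\tau_km_k.$$
Within one iteration, we omit the index $k$ and write $+$ for $k+1$.

**Lemma 2.2.**

(i) If $h$ is convex on $[0,\alpha_k+\zeta]$, where $\zeta$ is the last radius tested, then $\alpha_k$ satisfies (6). This is the case if $D$ is convex and $f$ is convex on $D$.

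(ii) Under Assumption U, rules (5) and (6) imply $\Delta_k\ge\rho_0m_k$, with $\rho_0=\rho(1-\sigma)/(3\sqrt\kappa)$.

**Proof.** (i) By convexity, $\pm\zeta h'(c)\le h(c\pm\zeta)-h(c)$, so the test gives (6). The first inequality of the test places $x_k+(\alpha_k+\zeta)d_k$ in $D$.

(ii) Put $\varepsilon=\varepsilon(\alpha_k)$. Rule (5) gives $\Delta\ge(\rho/\sigma)\varepsilon m$. On the other hand,
$$\Delta-rm=\int_0^{\alpha_k}[h'(\alpha_k)-h'(t)]\,dt\ge\max\Big\{\frac{\mu\|s\|^2}2,\frac{j^2}{2L\|s\|^2}\Big\}\ge\frac{j}{2\sqrt\kappa};$$
compare Ref. 9, Lemma 3. Hence $\Delta+\varepsilon m\ge(1-\sigma)m/(2\sqrt\kappa)$. Eliminating $\varepsilon m$ and using $\rho+\sigma<3/2$ proves the claim. □

**Lemma 2.3.** Under Assumption U, if $\phi_k\le1$, then the number of function values used by Algorithm B is at most
$$C\,[1+\log\kappa+|\log\alpha_k|+\log(1/\cos\theta_k)],$$
where $C$ depends only on $\rho$ and $\sigma$.

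**Proof.** The set $\{\alpha\ge0:h(\alpha)\le h(0)\}$ is an interval $[0,\ell]$, with $\ell\le2p/(\mu\|d\|^2)$. Since $\bar\alpha\ge(1-\sigma)p/(L\|d\|^2)$, we have $\bar\alpha\le\alpha_k\le\ell\le C\kappa\bar\alpha$. The values of $c$ in Step 2 lie between $\min\{1,\bar\alpha/2\}$ and $\max\{1,\ell\}$, which bounds the cost of that step.

Step 3 begins with $\zeta\le\ell$. On $[0,\ell]$, the derivative $h'$ has Lipschitz constant $2\kappa p/\ell$, and $|h'|\le2\kappa p$. By (8), every center $c$ is therefore at distance at least $\ell/(C\kappa^2)$ from both endpoints.

Suppose that $\zeta\le\ell\varepsilon(\ell)/(C'\kappa^2)$, with $C'$ sufficiently large in terms of $\rho$ and $\sigma$. Then $[c-\zeta,c+\zeta]\subset[0,\ell]$. This interval contains a zero of $\tilde h'$, so throughout it
$$|h'|\le\frac\rho\sigma\,\frac{c}{c-\zeta}\,\varepsilon(c)p+\frac{4\kappa p\zeta}{\ell}\le\varepsilon(c)p.$$
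Thus the test holds. Since $1/\varepsilon(\ell)\le C(1+\kappa\alpha_k)/\cos\theta_k$, the number of halvings is bounded as claimed. □

## 3. Convergence Theorems and Asymptotic Properties

We first recover the conclusions of Ref. 1, Theorems 3.1, 3.2, and 3.4, without second derivatives. The arguments follow that paper. Put $\pi_k=\|g_k\|\cos\theta_k$.

**Theorem 3.1.** Consider Algorithm A with steplengths from Algorithm B.

(i) If $g$ is uniformly continuous on $D$, then $\Delta_k\ge\Phi(\pi_k)$ for a nondecreasing function $\Phi$ that is positive on $(0,\infty)$. In particular, $\pi_k\to0$.

(ii) If $\inf\cos\theta_k>0$ and $\phi_k\alpha_k$ is bounded, as it is when $\phi_k=0$, then $\liminf\|g_k\|=0$.

(iii) If $x_k$ converges to a point near which $f$ is convex, then (6), and hence (3), holds for all large $k$.

**Proof.** The point $\bar x_k=x_k+\bar\alpha d_k$ lies in $D$, and $\|g(\bar x_k)-g_k\|\ge(1-\sigma)\pi_k$. By (8), $\Delta_k\ge\rho\pi_k\|\bar x_k-x_k\|/2$. This proves (i).

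In (ii), $b\alpha_k$ is bounded, so (5) gives $\Delta_k\ge c\|g_k\|\|s_k\|$ for some $c>0$. If $\inf\|g_k\|>0$, then $\sum\|s_k\|<\infty$. Hence $x_k$ and $\bar x_k$ have a common limit, and $\pi_k\to0$, a contradiction.

Part (iii) follows from Lemma 2.2(i), since $\zeta\le\alpha_k$ and $s_k\to0$. □

We now turn to Broyden methods. If $r_k\le\sigma$ for all $k$, then $j_k>0$ and all $B_k$ are positive definite. With $H=B^{-1}$, define
$$\gamma=g^THg,\qquad P=B-gg^T/\gamma,\qquad \Gamma=\gamma\det B.$$
Then $P\succeq0$, $Ps=0$, and $\Gamma=g^T\operatorname{adj}(P)g$. Define also
$$e=r/\tau,\qquad w=g+y/\tau=g_++ey,\qquad \omega=w^THw,$$
$$\beta=e\delta\ge0,\qquad \Omega=(1+\beta)\omega+e^2j.$$
Note that $w^Ts=0$ and $|e|\le1/(1-\sigma)$.

The separation of $gg^T/\gamma$ from $B$ goes back to Powell (Ref. 3). The next lemma shows that $\phi$ enters the recurrence for $P$ only through $\delta$. For $r=0$, it expresses Dixon's theorem.

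**Lemma 3.1.** Let $r\le\sigma$ and $\tilde y=y+\delta w=(1+\beta)y+\delta g_+$. Then
$$P_+=P+\frac1{1+\beta}\Big[\frac{\tilde y\tilde y^T}{j}-\frac{g_+g_+^T}{\Omega}\Big], \tag{11}$$
$$\frac{\Gamma_+}{\Gamma}=\frac{\tau\Omega}{m},\qquad \frac1{\gamma_+}=\frac{\phi/\gamma+1/\Omega}{1+\beta},\qquad \det B_+\ge\frac\tau\alpha\det B. \tag{12}$$
If (7) holds, then $\beta\le1/2$ and $\|\tilde y\|\le2\|y\|$.

**Proof.** Put $\chi=\phi/\gamma$, so that $\delta=\chi ej$ and $\beta=\chi e^2j$. Since $v=w/m$, the update (4) reads
$$B_+=A+\chi ww^T,\qquad A=P+yy^T/j.$$
The BFGS matrix $A$ satisfies
$$\det A=\frac\tau\alpha\det B,\qquad A^{-1}=\Pi^TH\Pi+\frac{ss^T}j,\qquad \Pi=I-\frac{ys^T}j. \tag{13}$$
As $\Pi w=w$, we have $w^TA^{-1}w=\omega$. Hence $\det B_+=(1+\chi\omega)\det A$ and $w^TH_+w=\omega/(1+\chi\omega)$. Using $H_+y=s$ and $g_+=w-ey$, we obtain
$$\gamma_+=\frac{\omega}{1+\chi\omega}+e^2j=\frac{\Omega}{1+\chi\omega}.$$
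Together with $(1+\chi\omega)(1+\beta)=1+\chi\Omega$, this gives (12). Substituting $w=g_++ey$ gives
$$\frac{yy^T}j+\chi ww^T-\frac{\chi g_+g_+^T}{1+\beta}=\frac{1+\beta}jyy^T+\frac\delta j(yg_+^T+g_+y^T)+\frac{\delta^2g_+g_+^T}{(1+\beta)j}=\frac{\tilde y\tilde y^T}{(1+\beta)j}.$$
This proves (11).

If (7) holds, then $\beta=|e||\delta|\le1/2$. Also $\|y\|\ge j/\|s\|=\tau\|g\|\cos\theta$, so
$$|\delta|\|w\|\le\tfrac12\tau\cos\theta\,(\|g\|+\|y\|/\tau)\le\|y\|. \qquad\square$$

To obtain a logarithmic dependence on $B_1$, we use a potential that couples the matrix with the function values. For $x\in D$ and symmetric $K\succeq I$, let
$$F(x,K)=\max_{z\in D}\Big\{f(x)-f(z)-\frac\mu2(z-x)^T(K-I)(z-x)\Big\},\qquad J(x,K)=F(x,K)\det K.$$

**Lemma 3.2.** Let Assumption U hold.

(i) $F(x,K)\le g(x)^TK^{-1}g(x)/(2\mu)$.

(ii) If $I\preceq K\preceq K'$, then $F(x,K')\le F(x,K)$ and $J(x,K)\le J(x,K')$. In particular, $J(x,K)\ge f(x)-f_*$.

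(iii) If $Ks=s$ and $x+s\in D$, then $F(x,K)=F(x+s,K)+f(x)-f(x+s)$.

**Proof.** With $u=z-x$, the expression being maximized is $c(u)-\mu u^TKu/2$, where
$$c(u)=f(x)-f(x+u)+\mu\|u\|^2/2.$$
The function $c$ is concave on $D-x$, and $c(0)=0$. Since $c(u)\le-g(x)^Tu$, part (i) follows.

The first inequality in (ii) is clear. For the second, put $t=\det K'/\det K$. All eigenvalues of $K^{-1}K'$ are at least 1, so $t\ge1$ and $K'\preceq tK$. Therefore
$$c(u/t)-\frac{\mu}{2t^2}u^TK'u\ge\frac1t\Big[c(u)-\frac\mu2u^TKu\Big],$$
and $F(x,K')\ge F(x,K)/t$. Note also that $J(x,I)=f(x)-f_*$.

In (iii), the quadratic term is unchanged when $x$ is replaced by $x+s$. □

The next lemma is needed only for steps that violate (7).

**Lemma 3.3.** Let Assumption U hold, and suppose that $\Delta_k\ge0$, $r_k\le\sigma$, and $\beta_k\le1/2$ for all $k$. Then
$$\sum_{k=1}^N\Omega_k/j_k\le C_1N+O(1),$$
where $C_1$ depends only on $\kappa$ and $\sigma$.

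**Proof.** Let $\hat H=H-dd^T/\gamma\succeq0$, so that $u^T\hat Hu=\min_t(u-tg)^TH(u-tg)$. Since $y=\tau(w-g)$, any vector $u$ can be written as
$$u=u_0+a_1y+(a_2-\tau a_1)w=u_0-\tau a_1g+a_2w,$$
where $u_0$ is $H$-orthogonal to $g$ and $w$. Here $a_1=s^Tu/j$, $a_2\omega=w^THu$, and $u^T\hat Hu=u_0^THu_0+a_2^2\omega$.

Using $H_+\preceq A^{-1}$, (13), and $g_+=w-ey$, we get
$$\begin{aligned}u^T\hat H_+u-u_0^THu_0&\le\min_t\{(a_2-\tau a_1-t)^2\omega+(a_1+te)^2j\}\\&=(\tau a_1+ea_2)^2\frac{\omega j}{\omega+e^2j}.\end{aligned}$$
By the Cauchy inequality, the last expression is at most $\tau^2a_1^2j+a_2^2\omega$. If $\omega>4e^2j$, it is also at most $2\tau^2a_1^2j+a_2^2\omega/2$.

It follows that $\operatorname{tr}\hat H_+\le\operatorname{tr}\hat H+2\tau^2/\mu$ at every step. When $\omega>4e^2j$, we may subtract from the right-hand side the quantity
$$\frac{\|Hw\|^2}{2\omega}\ge\frac{(y^THw)^2}{2\omega\|y\|^2}=\frac{\tau^2\omega}{2\|y\|^2}\ge\frac{\tau^2\omega}{2Lj}.$$
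Since $\Delta\ge0$, we have $\mu\|s\|^2\le2m$, and so $1-\sigma\le\tau\le2\kappa$. Summation shows that the sum of $\omega_k/j_k$ over these steps, up to index $N$, is at most $(2L\operatorname{tr}H_1+16\kappa^3N)/(1-\sigma)^2$. At the other steps, $\omega/j\le4/(1-\sigma)^2$. Finally, $\Omega/j\le3\omega/(2j)+(1-\sigma)^{-2}$. □

We can now prove the main theorem. It does not depend on how the steplengths are found.

**Theorem 3.2.** Let Assumption U hold. Consider a Broyden method with arbitrary $\phi_k\ge0$, whose steps satisfy
$$\Delta_k\ge\rho_0m_k,\qquad r_k\le\sigma,$$
for some $\rho_0,\sigma\in(0,1)$. Put $\nu=\rho_0(1-\sigma)/(100\kappa)$ and $\eta=4L/\nu$.

(i) If (7) holds for all $k$, then
$$f_{N+1}-f_*\le e^{-\nu N}(f_1-f_*) \tag{14}$$
for all
$$N\ge N_0=\max\{\nu^{-1}\log\det(I+B_1/\eta),\ \log\kappa+\log\det(I+\eta B_1^{-1})\}.$$

(ii) There is $\bar\delta>0$, depending only on $\kappa$, $\rho_0$, and $\sigma$, with the following property. If every step with sufficiently large $k$ satisfies (7) or $|\delta_k|\le\bar\delta$, then $f_k-f_*=O(e^{-\nu k})$.

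**Proof.** Choose $\bar\delta\le(1-\sigma)/2$ such that $4C_1\bar\delta^2\le\nu$. In case (ii), discard finitely many iterations, so that the hypothesis holds for all $k$. In both cases, $0\le\beta\le1/2$.

Put $W=g_+g_+^T/((1+\beta)\Omega)$. We first find a matrix $U\succeq0$ and a number $a\ge0$ such that
$$P_+\preceq P+U-(1-a)W,\qquad \operatorname{tr}U\le4L,\qquad W\preceq P+U. \tag{15}$$
If (7) holds, take $U=\tilde y\tilde y^T/((1+\beta)j)$ and $a=0$. Then (15) follows from Lemma 3.1, the bound $\|y\|^2\le Lj$, and $P_+\succeq0$.

Otherwise, take $U=3yy^T/j$ and $a=2\delta^2\Omega/j$. The first relation in (15) follows from (11) and
$$\tilde y\tilde y^T\preceq2(1+\beta)^2yy^T+2\delta^2g_+g_+^T.$$
The third holds because $g_+^TA^{-1}g_+=\omega+e^2j\le\Omega$, so that $W\preceq A\preceq P+U$.

Next, put
$$K=I+P/\eta,\qquad K'=K+U/\eta,\qquad t=\operatorname{tr}(K'^{-1}W)/\eta.$$
By (15), we have $0<t\le1$, $K'\preceq(1+\nu)K$, and $\det K'\le e^\nu\det K$. Since $W$ has rank one,
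$$\det K_+\le[1-(1-a)t]\det K'\le e^{\nu+a-t}\det K. \tag{16}$$
Let $J_k=J(x_k,K_k)$ and $X=\Delta/F(x_+,K)$. As $Ks=s$, Lemma 3.2(ii) and (iii) give
$$J_+\le J(x_+,K'+aW/\eta)\le e^{\nu+a}F(x_+,K)\det K=e^{\nu+a}J/(1+X). \tag{17}$$
Lemma 3.2(i) gives
$$F(x_+,K)\le(1+\nu)(1+\beta)\Omega\eta t/(2\mu)\le\Omega\eta t/\mu.$$
Hence, by (12),
$$X\ge\frac{\rho_0\mu m}{\Omega\eta t}\ge\frac{\rho_0(1-\sigma)\nu}{4\kappa t}\,\frac{\Gamma}{\Gamma_+}. \tag{18}$$

Now let $N$ satisfy
$$\log\det K_1+\sum_{k=1}^Na_k\le\nu N,\qquad \log\kappa+\log\det(I+\eta B_1^{-1})\le N. \tag{19}$$
In case (i), this holds for $N\ge N_0$, since $a_k=0$ and $P_1\preceq B_1$. In case (ii), it holds for all large $N$, by Lemma 3.3 and the choice of $\bar\delta$.

Since $K_{N+1}\succeq I$, relations (16) and (19) imply
$$\sum_{k=1}^Nt_k\le2\nu N,\qquad \det K_{N+1}\le e^{2\nu N}.$$
Furthermore,
$$\Gamma_{N+1}\le\eta^{n-1}\|g_{N+1}\|^2\det K_{N+1},\qquad \Gamma_1\ge\|g_1\|^2\det B_1/\|B_1\|,$$
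and $\|g_{N+1}\|^2\le\kappa\|g_1\|^2$ by (10). Consequently,
$$\Gamma_{N+1}/\Gamma_1\le\kappa e^{2\nu N}\det(I+\eta B_1^{-1})\le3^N.$$
Multiplying the inequalities (18), and bounding the geometric mean of the $t_k$ by their arithmetic mean, we obtain
$$\Big(\prod_{k=1}^NX_k\Big)^{1/N}\ge\frac{\rho_0(1-\sigma)}{24\kappa}\ge4\nu.$$
The function $u\mapsto\log(1+e^u)$ is convex, so $\prod(1+X_k)\ge(1+4\nu)^N\ge e^{3\nu N}$. Finally, $J_1\le(f_1-f_*)\det K_1$. Thus (17) and (19) give
$$f_{N+1}-f_*\le J_{N+1}\le e^{-\nu N}(f_1-f_*). \qquad\square$$

**Corollary 3.1.** Let Assumption U hold.

(i) Every Broyden method with $\phi_k\ge0$ and steplengths from Algorithm B satisfies (14) for $N\ge N_0$, with $\nu=\rho(1-\sigma)^2/(300\kappa^{3/2})$.

(ii) BFGS with any steps satisfying (2) and (3) satisfies (14) for $N\ge N_0$, with $\nu=\rho(1-\sigma)/(100\kappa)$.

(iii) Let $\alpha_k^*$ be the exact steplength. DFP with steps satisfying (2) and (3) converges R-linearly if $\alpha_k-\alpha_k^*\to0$.

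**Proof.** Part (i) follows from Lemmas 2.1 and 2.2. In (ii), $\delta_k=0$. For (iii), use $|h'(\alpha_k)|\le L\|d\|^2|\alpha_k-\alpha_k^*|$ and $\tau p\ge\mu\alpha_k\|d\|^2$. These give
$$|\delta_k|\le\kappa\tau_k|\alpha_k-\alpha_k^*|\le2\kappa^2|\alpha_k-\alpha_k^*|,$$
so Theorem 3.2(ii) applies. □

If $B_1=\lambda I$ and $\lambda\to\infty$, with the other data fixed, then $N_0$ grows like $\log\lambda$. The starting indices in Refs. 9–11 grow like $\lambda$. We do not claim an improvement for well-scaled $B_1$.

The next theorem removes uniform convexity from the convergence statement and bounds the cost of the search. For BFGS, rates without uniform convexity are given in Ref. 14.

**Theorem 3.3.** Consider a Broyden method with $\phi_k\ge0$ and steplengths from Algorithm B.

(i) If $D$ is convex and bounded, and the second inequality in (9) holds on $D$, then $f_k\to\min f$.

(ii) If Assumption U holds and $\phi_k\le1$, then the mean number of function values over the first $N$ iterations has upper limit at most $C(1+\log\kappa)$, where $C$ depends only on $\rho$ and $\sigma$.

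**Proof.** In both cases $f$ is convex on $D$, so (6) and (7) hold. Put $q_k=\|g_{k+1}\|^2/\Omega_k$. Lemma 3.1 gives
$$\operatorname{tr}P_{k+1}\le\operatorname{tr}P_k+4L-2q_k/3.$$
Hence $\operatorname{tr}P_N=O(N)$ and $\sum_{k\le N}q_k\le6LN+O(1)$. The quantity $Z_k=\Gamma_k/\|g_k\|^2$ is then $O(k^{n-1})$. By (12), $m_k/(\tau_k\|g_k\|^2)=Z_k/(q_kZ_{k+1})$, so
$$\liminf_{N\to\infty}\Big(\prod_{k=1}^N\frac{m_k}{\tau_k\|g_k\|^2}\Big)^{1/N}\ge\frac1{6L}. \tag{20}$$

(i) If $\inf\|g_k\|>0$, then (20) gives $\limsup m_k>0$. Since $\pi_k=m_k/\|s_k\|$ and $D$ is bounded, this contradicts Theorem 3.1(i). The claim follows from the monotonicity of $f_k$ and the bound $f_k-\min f\le\|g_k\|\operatorname{diam}D$.

(ii) We average the bound of Lemma 2.3. Since $\cos^2\theta_k\ge\mu m_k/(\tau_k\|g_k\|^2)$, relation (20) shows that the mean of $\log(1/\cos^2\theta_k)$ has upper limit at most $\log(6\kappa)$.

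By (12), $1/\gamma_{k+1}\le1/\gamma_k+q_k/\|g_{k+1}\|^2$. Use $\alpha_k=m_k/\gamma_k$, Lemma 2.2(ii), and (10), and interchange the order of summation. This gives
$$\rho_0\sum_{k=1}^N\alpha_k\le\sum_{k=1}^N\frac{\Delta_k}{\gamma_k}\le O(1)+\sum_{k=1}^Nq_k\frac{f_{k+1}-f_*}{\|g_{k+1}\|^2}\le3\kappa N+O(1).$$
Since $\|g_N\|^2\le\kappa\|g_k\|^2$ for $k\le N$, the same recurrence gives $\|g_N\|^2/\gamma_N=O(N)$. Thus $\operatorname{tr}B_N=O(N)$. The determinant bound in (12) now yields
$$\sum_{k\le N}\log\alpha_k\ge N\log(1-\sigma)-O(\log N).$$
It remains to use $|\log\alpha|\le2\log(1+\alpha)-\log\alpha$ and the concavity of the logarithm. □

Finally, the extra accuracy required by (6) does not exclude unit steps near the solution.

**Theorem 3.4.** Let Assumption U hold. Suppose that $f$ is $C^2$ near $x_*$, with $\nabla^2f(x)=G_*+O(\|x-x_*\|)$. Consider a Broyden method with $\phi_k\in[0,1]$ and steplengths from Algorithm B. Then, for all large $k$, Step 1 accepts $\alpha_k=1$ after three function evaluations. Moreover, $x_k\to x_*$ Q-superlinearly.

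**Proof.** Corollary 3.1 gives $\sum\|x_k-x_*\|<\infty$. We claim that $B_k$ and $H_k$ are bounded and that
$$\|(B_k-G_*)s_k\|/\|s_k\|\to0. \tag{21}$$
This consequence of summability is classical (Refs. 15–16). We include a proof, using the eigenvalue bound found in Ref. 17.

The claim is invariant under a linear change of variables, so let $G_*=I$. For large $k$, we have $y_k=\bar G_ks_k$, where $\bar G_k$ is symmetric and $\epsilon_k=\|\bar G_k-I\|$ is summable. Since $B_+$ lies between the BFGS and DFP matrices,
$$\min_t(u-ts)^TB(u-ts)\le u^TB_+u-(y^Tu)^2/j\le u^T\Pi B\Pi^Tu.$$
For $B=\bar G_k$, both outer terms equal $u^T\bar G_ku-(y^Tu)^2/j$. Thus bounds $M^{-1}\bar G_k\preceq B\preceq M\bar G_k$, with $M\ge1$, pass from $B$ to $B_+$. Summability of $\epsilon_k$ then shows that $B_k$ and $H_k$ are bounded.

It follows that $B_+=\hat B+O(\epsilon_k)$, where $\hat B$ is the update with $y$ replaced by $s$. In an orthonormal basis beginning with $s/\|s\|$, write
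$$B=\begin{pmatrix}a&u^T\\u&S+uu^T/a\end{pmatrix},\qquad \hat B=\begin{pmatrix}1&0\\0&S+\phi uu^T/a\end{pmatrix}.$$
For $\psi=\operatorname{tr}-\log\det$, we obtain
$$\psi(B)-\psi(\hat B)=a-1-\log a+(1-\phi)\|u\|^2/a+\log(1+\phi u^TS^{-1}u/a).$$
By boundedness, this is at least a fixed positive multiple of $(a-1)^2+\|u\|^2$. Summation proves (21).

Return to the original variables. We now have $d_k\to0$ and $g_k+G_*d_k=o(\|d_k\|)$. Therefore
$$h'(t)=p(t-1)+o(p),$$
uniformly on $[0,2]$. Also, $\cos\theta_k$ is bounded away from zero, so $\zeta=\varepsilon(1)$ stays in a compact subset of $(0,1)$. Integration gives
$$\frac{h(0)-h(1)}p=\frac12+o(1),\qquad \frac{h(1\pm\zeta)-h(1)}p=\frac{\zeta^2}2+o(1).$$
Hence (2) and $T(1,\zeta)$ hold for large $k$. Then $g_{k+1}=g_k+G_*d_k+o(\|d_k\|)=o(\|g_k\|)$, which proves superlinear convergence. □

## 4. Counterexample with Vanishing Relative Error

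The constant $\bar\delta$ in Theorem 3.2(ii) cannot be made arbitrarily large, even when $r_k\to0$ and $f$ is nearly quadratic. The use of a spiral with radial gradients, realized by disjoint corrections to a quadratic, is due to Liu *et al.* (Ref. 8). The new point here is that the relative errors tend to zero.

**Theorem 4.1.** Let $n\ge2$, $0<q<1/2$, and $0<\epsilon<1/2$. There are $f\in C^2(R^n)$ with $\|\nabla^2f-I\|\le\epsilon$ and a DFP sequence such that, for all $k$,
$$\Delta_k\ge(1/2-\epsilon)m_k,\qquad 0<r_k\le\epsilon k^{-q},\qquad \delta_k\le3,$$
but $\inf\|g_k\|>0$.

**Proof.** It suffices to treat $n=2$, since the other coordinates can be added as a decoupled quadratic. Fix $\iota>0$ with $1/2-2\iota>q$. We use indices $k\ge k_0$. The symbol $o(1)$ denotes a quantity that tends to zero as $k_0\to\infty$, uniformly in $k\ge k_0$. Put
$$(\vartheta_k,c_k)=\begin{cases}(2k^{-1/2-\iota},\,-k^{-1/2-2\iota}),&k\equiv2\pmod3,\\(k^{-1/2-\iota},\,0),&\text{otherwise}.\end{cases}$$

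*The orbit.* At a point $x\ne0$, let $\hat x$ and $\hat t$ be the radial and counterclockwise unit vectors. Start with $\|x_{k_0}\|=1$, and prescribe $g_k=(1+c_k)x_k$. From $x_k$, move in the direction $\hat t-\hat x\tan\vartheta_k$ until the polar angle has increased by $(1-\xi_k)\vartheta_k$. The number $\xi_k=o(1)$, with $\xi_k>0$, is chosen below. Then
$$\|x_{k+1}\|\cos(\xi_k\vartheta_k)=\|x_k\|\cos\vartheta_k.$$
Since $\sum\vartheta_k^2=o(1)$, all radii are $1+o(1)$. Up to factors $1+o(1)$, we have
$$\|s_k\|=\vartheta_k,\qquad m_k=j_k=\|x_k\|^2-\|x_{k+1}\|^2=\vartheta_k^2,\qquad r_k=e_k=\xi_k. \tag{22}$$
Moreover, $y_k=s_k+c_{k+1}x_{k+1}-c_kx_k$. In the frame at either endpoint of the step, this gives
$$y_k=(1+o(1))\vartheta_k[\hat t+k^{-\iota}(a_k+o(1))\hat x], \tag{23}$$
where $a_k=0,-1,1/2$ for $k\equiv0,1,2\pmod3$, respectively.

*The matrices.* Define
$$B_{k+1}=V_kw_kw_k^T+y_ky_k^T/j_k,\qquad V_{k_0}=k_0^{3/2}/3.$$
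The DFP update is $B_+=\Pi B\Pi^T+yy^T/j$. The projection $\Pi_{k+1}$ annihilates $y_{k+1}$ and maps $g_{k+1}$ to $w_{k+1}$. Therefore
$$\Pi_{k+1}y_k=\lambda_kw_{k+1},\qquad \Pi_{k+1}w_k=(1+e_k\lambda_k)w_{k+1},$$
where, by (23),
$$\lambda_k=\frac{\det(y_k,y_{k+1})}{\det(g_{k+1},y_{k+1})}=\vartheta_kk^{-\iota}(a_k-a_{k+1}+o(1)).$$
Thus the matrices obey the DFP update if we set
$$V_{k+1}=V_k(1+e_k\lambda_k)^2+\lambda_k^2/j_k. \tag{24}$$

*The choice of $\xi_k$.* We argue by induction, with the hypothesis $i^{3/2}/4\le V_i\le i^{3/2}/2$ for the earlier indices $i$. Put $V_{k_0-1}=V_{k_0}$ and
$$\xi^\circ=(V_{k-1}\vartheta_k\vartheta_{k+1})^{-1}=O(k^{-1/2+2\iota}).$$
For $\xi_k\in[\xi^\circ/2,2\xi^\circ]$, the number $V_k$ depends continuously on $\xi_k$ and equals $(1+o(1))V_{k-1}$.

Let $z_k$ be defined by $z_k^Ty_k=0$ and $z_k^Tg_{k+1}=1$. Then $B_{k+1}z_k=V_kw_k$ and $B_{k+1}s_k=y_k$, so
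$$d_{k+1}=e_ks_k-z_k/V_k. \tag{25}$$
In the frame at $x_{k+1}$, the vector $s_k$ is a positive multiple of $\hat t-\hat x\tan(\xi_k\vartheta_k)$, and $z_k=\hat x+o(1)$. Hence
$$\hat x^Td_{k+1}=-\frac{1+o(1)}{V_{k-1}},\qquad \hat x^Td_{k+1}+\hat t^Td_{k+1}\tan\vartheta_{k+1}=\frac{\xi_k/\xi^\circ-1+o(1)}{V_{k-1}}.$$
By the intermediate-value theorem, the second expression vanishes for some $\xi_k=(1+o(1))\xi^\circ$. For this choice, $d_{k+1}$ has the prescribed direction.

We now have $e_kV_k=(1+o(1))/(\vartheta_k\vartheta_{k+1})$. Substitution in (24) shows that $(V_{k+1}-V_k)/\sqrt k$ equals
$$2+o(1),\qquad -3/2+o(1),\qquad 1+o(1)$$
for $k\equiv0,1,2$, respectively. The mean of these three constants is $1/2$. Summing the increments gives $V_k=(1/3+o(1))k^{3/2}$, which closes the induction for large $k_0$.

For $k>k_0$, relation (25) gives $\gamma_k=1/V_{k-1}+e_{k-1}^2j_{k-1}\ge1/V_{k-1}$. By (22),
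$$\delta_k=r_km_k/\gamma_k\le(1+o(1))\vartheta_k/\vartheta_{k+1}\le3,\qquad r_k=O(k^{-1/2+2\iota}).$$

*The function.* Put $\ell_k=k^{-1/2-\iota}$. There is a constant $c>0$, independent of $k_0$, such that $\|x_i-x_k\|\ge3c\ell_k$ for all $i>k$. If $i-k\le1/\ell_k$, this holds because the polar angle increases by an amount between $\ell_k/2$ and 2. Otherwise, (22) shows that the first $\lceil1/\ell_k\rceil$ steps reduce the radius by at least a fixed multiple of $\ell_k$.

Let $\varphi$ be smooth, supported in the unit ball, and equal to 1 near the origin. Define
$$f(x)=\frac12\|x\|^2+\sum_{k\ge k_0}c_k\,x_k^T(x-x_k)\,\varphi\Big(\frac{x-x_k}{c\ell_k}\Big).$$
The summands have disjoint supports and $C^2$ norms $O(k^{-\iota})$. The series therefore converges in $C^2$, and $\|\nabla^2f-I\|=o(1)$. We have $\nabla f(x_k)=g_k$ and $f(x_k)=\|x_k\|^2/2$. Thus $\Delta_k/m_k=1/2+o(1)$ and $\|g_k\|=1+o(1)$. Taking $k_0$ large and renumbering from $k_0+1$ completes the proof. □
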